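\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Minimal transport networks in the plane with general target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of vessels that minimizes dissipation for one pattern of inflows has no loops, and has fewer junctions than boundary vertices. When the boundary conditions fluctuate, or several must be served at once, loops appear. It is then unclear whether optimal networks have bounded size, or whether ever finer meshes keep lowering the cost. We settle this question for Hagen--Poiseuille networks in the plane with freely placed junctions, and for every target function that is monotone in the response of the network. The class includes mean and worst-case dissipation, and their analogues with pressure boundary conditions. An optimal network that has $k$ boundary vertices and wastes no material has fewer than $16k^2$ loops, and obeys a mean-square form of Murray's law. Any network can be replaced by one with $O(k^2)$ vessels that uses no more material and does at least as well under all boundary conditions simultaneously. Hence optimal networks exist. If the target is an average over fluctuating boundary conditions, then all junctions have degree three and there are at most $4k$ loops, which is the right order. In that case some optimal network has no loop that avoids the boundary vertices.
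\end{abstract}

\section{Introduction}\label{sec:intro}

Many of the networks that carry fluid through living tissue are essentially flat. The veins of a leaf, the tubes of a slime mold and the arteries on the surface of the cortex are examples, and all of them contain loops. It is natural to seek an explanation of such networks as solutions of optimization problems. But the function being optimized is seldom known, so the most useful theorems are those that hold for a whole class of target functions.

The subject starts with Murray \cite{murray}. In suitable units, a vessel of length $\ell$ and radius $r$ that carries a flow $Q$ costs $\ell(r^2+Q^2/2r^4)$ in material and dissipation. This is least when $r^3=|Q|$, and it then equals $\frac32\ell|Q|^{2/3}$. For one pattern of inflows at $k$ given points, the design of a network therefore reduces to Gilbert's problem \cite{gilbert} of minimizing
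\begin{equation}\label{eq:W}
W=\sum_e \ell_e|Q_e|^{2/3}.
\end{equation}
Durand \cite{durand07} showed that minimally dissipative networks have no loops, and deduced that they have at most $k-2$ junctions. Cherkashin and Petrov \cite{cp} proved that in the plane every junction has degree three. Chang and Roper \cite{cr} extended Murray's law and the absence of loops to mixed pressure and flow boundary conditions, by replacing the dissipation with a complementary dissipation. They ended by observing that the shape of networks optimal for other functions had no theory, and that such a theory would need new methods.

The simplest other function is an average over several boundary conditions. Corson \cite{corson} and Katifori, Sz\"oll\H{o}si and Magnasco \cite{ksm} found by computation on lattices that such averages produce loops. The onset of loops is studied in \cite{krw}, and the positions of nodes are optimized numerically in \cite{ask}. Loops are not an artifact of the lattice. Take the vertices of a regular hexagon of unit side, and six boundary conditions, each of which sends a unit flow between the two ends of one side. Murray's calculation again leads to (\ref{eq:W}), where $Q_e\in\R^6$ now lists the six flows through $e$. The hexagon itself achieves $W\le 6$. In a tree, any vessel that separates the six vertices into two nonempty groups carries at least two of the unit flows. The shortest tree through the vertices has length $5$ \cite{dhw}. Every tree therefore has $W\ge 5\cdot 2^{1/3}>6$.

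Once loops are present Durand's count is lost. A network with a few boundary vertices could contain loops within loops to any depth, each level improving slightly on the last. Interior vertices can be eliminated by star--mesh transformations, but these do not respect the material cost. The theory of multi-material transport \cite{mmst} gives minimizers of costs like (\ref{eq:W}) among generalized networks, which may have infinitely many vessels. As far as we know, neither a bound on the number of loops in terms of $k$ nor the existence of a finite optimal network has been available, even for an average over two boundary conditions.

In this paper we prove both, in the plane, for a class of target functions much wider than averages. The complementary dissipation orders networks: one is as good as another if its complementary dissipation is no larger under any boundary condition. We assume only that the target function respects this order. We show that optimal networks obey a form of Murray's law and have fewer than $16k^2$ loops. If the target depends on only $m$ averages the bound is $O(k+m)$. For one average we obtain the counterpart of Durand's theorem: there is an optimal network made of trees glued together at the boundary vertices.

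The proofs play two deformations against each other. A junction of degree four can be split. For a single flow this always lowers the cost, as shown in \cite{cp} by means of a theorem of Schoenberg \cite{schoenberg}, and we borrow that idea. A loop can be slid, with every vessel staying parallel to itself, at no cost in material. This move is familiar for shortest two-connected Steiner networks \cite{lp}. When several objectives compete, either move can help one objective and harm another, so neither is an improvement by itself. We show that sufficiently many slides can be combined so that their effects cancel exactly. Continuing them creates junctions of degree four, and sufficiently many of these can always be split to the benefit of every objective at once.

\section{Notation}\label{sec:notation}

Fix $k\ge2$ distinct points $x_1,\dots,x_k\in\R^2$, the \emph{boundary vertices}. A \emph{network} $N$ is a finite graph, possibly disconnected, whose vertices include the boundary vertices. Its other vertices are \emph{junctions}, and may be placed anywhere in the plane. Each edge $e$ is a straight vessel of length $\ell_e>0$ and radius $r_e>0$. We call $A_e=r_e^2$ its area. In suitable units the conductances and the total material, or volume, are
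\begin{equation}
\kappa_e=\frac{A_e^2}{\ell_e},\qquad V(N)=\sum_e A_e\ell_e=\sum_e\kappa_e^{1/2}\ell_e^{3/2},
\end{equation}
as in \cite{cr}. We ignore isolated junctions, and junctions that only subdivide a straight vessel of constant radius. Vessels may cross or overlap without being joined, and different vertices may share a position. The network is \emph{embedded} if it is drawn with no such coincidences. The unit vector along an oriented vessel is $t_e$. In a sum over the vessels at a vertex, they are oriented away from that vertex.

A \emph{loop} is a cycle of the graph. The \emph{number of loops} $g(N)$ is the number of independent cycles, that is, edges minus vertices plus components. For an embedded network it is the number of bounded faces. We write $g_0(N)$ for the number of loops left when the boundary vertices are deleted.

A \emph{flow} assigns a number $Q_e$ to each oriented vessel. It changes sign with the orientation, and the flows leaving any junction sum to zero. The \emph{inflow} $q_i(Q)$ is the sum of the flows leaving $x_i$. If pressures $p$ are assigned to all vertices and $\Delta_ep$ is the drop along $e$, then
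\begin{equation}\label{eq:parts}
\sum_eQ_e\,\Delta_ep=\sum_{i=1}^kq_i(Q)\,p_i .
\end{equation}
A flow of the form $Q_e=\kappa_e\Delta_ep$ is a \emph{Kirchhoff flow}. Given boundary pressures $p\in\R^k$, junction pressures that minimize $\sum_e\kappa_e(\Delta_ep)^2$ produce a Kirchhoff flow. Its inflows are $Lp$ and the minimum is $p^TLp$, where $L=L(N)$ is the \emph{response matrix}. This matrix is positive semidefinite and annihilates constants. We write $L'\succeq L$ if $L'-L$ is positive semidefinite.

A \emph{boundary condition} $\beta$ divides the boundary vertices into a set $\Pn$ with prescribed pressures $\bar p_i$ and a set $\F$ with prescribed inflows $\bar q_i$. The \emph{complementary dissipation} of \cite{cr} is
\begin{equation}\label{eq:primal}
f_\beta(N)=\min\Big\{\sum_e\frac{Q_e^2}{\kappa_e}-2\sum_{i\in\Pn}\bar p_i\,q_i(Q)\;:\;q_i(Q)=\bar q_i\ \ \forall i\in\F\Big\},
\end{equation}
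with value $+\infty$ if no flow is admissible. For $\Pn=\emptyset$ it is the ordinary dissipation. The unique minimizer is the Kirchhoff flow for $\beta$, and
\begin{equation}\label{eq:dual}
f_\beta(N)=\sup\Big\{2\sum_{i\in\F}\bar q_i\,p_i-p^TL(N)\,p\;:\;p\in\R^k,\ p_i=\bar p_i\ \ \forall i\in\Pn\Big\}.
\end{equation}
These standard facts are recalled in the Appendix. By (\ref{eq:dual}), $f_\beta(N')\le f_\beta(N)$ for all $\beta$ if and only if $L(N')\succeq L(N)$.

\section{Results}\label{sec:results}

We first single out the property that optimal networks for different target functions have in common.

\begin{definition}
A \emph{criterion} is a finite sum $f=\sum_jf_{\beta_j}$. Let $\G$ be a nonempty family of criteria, finite or infinite. A network $N'$ is \emph{as good as} $N$ if $f(N')\le f(N)$ for all $f\in\G$. A network $N$ is \emph{efficient} for $\G$ if no network of smaller volume is as good as $N$. Throughout we put
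\[
m=\min\{|\G|,\ k(k-1)/2\}.
\]
\end{definition}

For a given partition $(\Pn,\F)$, the function $f_\beta$ is quadratic in the boundary data. Weights can therefore be absorbed into the data, and the mean of $f_\beta$ over any random boundary condition with finite second moments is a single criterion.

\begin{definition}
A \emph{monotone target} is a function $\Theta$, with values in $(-\infty,\infty]$, on the positive semidefinite $k\times k$ matrices that annihilate constants, such that $L'\succeq L$ implies $\Theta(L')\le\Theta(L)$. We assume that it is finite at the response matrix of some network.
\end{definition}

Examples are the mean, the maximum or a quantile of $f_\beta$ over an ensemble of boundary conditions, and any increasing function of the effective resistances between boundary vertices. No convexity or smoothness is assumed. A minimizer of $\Theta(L(N))+aV(N)$, with $a>0$, is efficient for the family of all criteria. So is a minimizer under the constraint $V\le K$, provided it has least volume among the minimizers. If $\Theta$ is a nondecreasing function of the criteria in a smaller family $\G$, these networks are efficient for $\G$.

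For a single criterion $f$ the proviso is unnecessary as long as the minimizer $N$ carries some flow. Indeed, let $N'$ be as good as $N$ and have smaller volume. If $N'$ carries flow, widening its vessels lowers $f$, a contradiction. If not, all prescribed inflows vanish and $f(N')=0>f(N)$, again a contradiction.

Our first result describes vessels and junctions.

\begin{theorem}\label{thm:murray}
Let $N$ be efficient for $\G$.
\begin{enumerate}
\item[(a)] There are Kirchhoff flows $Q^1,\dots,Q^n$ on $N$ such that $r_e^6=\sum_j(Q^j_e)^2$ for every vessel. In particular, at a junction the cube of each radius is at most the sum of the cubes of the others.
\item[(b)] At each junction $\sum_eA_et_e=0$. Any two vessels at a vertex make an angle of at least $\theta_0=\arccos(2^{1/3}-1)\approx74.9^\circ$.
\item[(c)] All junctions have degree three, except for at most $m-1$ of degree four.
\end{enumerate}
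\end{theorem}

For mean dissipation (a) appears in \cite{corson,ksm}. For a single flow (b) is in \cite{durand06}, and (c) is the theorem of \cite{cp}. The next two theorems are our main results.

\begin{theorem}\label{thm:replace}
For every network $N$ and every family $\G$ there is an embedded network $N'$, as good as $N$, with
\[
V(N')\le V(N),\qquad g_0(N')\le2(m-1),\qquad g(N')\le3k+2(m-1),
\]
and with at most $12k+6(m-1)$ vessels. In particular, for every $N$ there is an embedded $N'$ with at most $3k^2+9k$ vessels such that $V(N')\le V(N)$ and $L(N')\succeq L(N)$.
\end{theorem}

\begin{corollary}\label{cor:exist}
Let $\Theta$ be a lower semicontinuous monotone target. For every $K>0$, some network minimizes $\Theta$ under the constraint $V\le K$. If $\Theta$ is bounded below, then for every $a>0$ some network minimizes $\Theta+aV$.
\end{corollary}

\begin{theorem}\label{thm:loops}
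Every network that is efficient for $\G$ has at most $8k+32(m-1)$ loops. In particular it has fewer than $16k^2$ loops, whatever the family $\G$.
\end{theorem}

By Theorem \ref{thm:replace}, it makes no difference to the efficiency of an embedded network whether its competitors are required to be embedded. For a single criterion, which is the case of fluctuating boundary conditions, we can also say where the loops are.

\begin{theorem}\label{thm:single}
Let $N$ be an embedded network that is efficient for a single criterion. Then all its junctions have degree three, every loop passes through or encloses a boundary vertex, and $g(N)\le4k$. Moreover there is an efficient embedded network, as good as $N$ and of the same volume, in which every loop passes through a boundary vertex. It has at most $3k$ loops.
\end{theorem}

The linear growth in $k$ cannot be improved.

\begin{proposition}\label{prop:lower}
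For every $h\ge1$ there are $6h$ boundary vertices and a criterion such that every network minimizing the criterion under a constraint $V\le K$ has at least $h$ loops.
\end{proposition}

\section{Proof of Theorem \ref{thm:murray}}\label{sec:murray}

We begin by treating flows and radii as independent variables. Fix \emph{loads} $q_1,\dots,q_k\in\R^n$ that sum to zero and are not all zero. Fix also a compact convex set $\Sm$ of positive semidefinite $n\times n$ matrices that contains a positive definite matrix, and let $\mu$ be the dimension of its affine hull. A \emph{design} $X$ is a network together with an $\R^n$-valued flow whose inflows are the loads. The flow need not be a Kirchhoff flow. Write $|Q|_\Lambda^2=Q^T\Lambda Q$, and put
\begin{equation}\label{eq:cost}
D_\Lambda=\sum_e\frac{|Q_e|^2_\Lambda}{\kappa_e},\qquad
C_\Lambda=V+\tfrac12D_\Lambda=\sum_e\ell_e\,c_e(\Lambda),\qquad
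c_e(\Lambda)=A_e+\frac{|Q_e|_\Lambda^2}{2A_e^2}.
\end{equation}
These are affine functions of $\Lambda$. Let $D=\max_{\Lambda\in\Sm}D_\Lambda$, which is positive. The \emph{cost} of the design is $C=V+\frac12D$. A design is \emph{$b$-optimal} if it has least cost among the designs with at most $b$ loops. It is \emph{optimal} if this holds for $b=\infty$.

Some of our operations shrink vessels to length zero. We always contract such vessels. This changes no $C_\Lambda$, does not increase the number of loops, and never merges two boundary vertices.

If the network with no vessels is as good as $N$, then Theorems \ref{thm:murray}, \ref{thm:replace}, \ref{thm:loops} and \ref{thm:single} are trivial. We exclude this case from now on.

\begin{lemma}\label{lem:reduce}
Given $N$ and $\G$, there are loads, a set $\Sm$ with $\mu\le m-1$, and a design $X$ on $N$ whose $n$ component flows are Kirchhoff flows, with the following property. The network of any design $X'$, after its radii are multiplied by a suitable constant, is as good as $N$ and has volume at most $(C(X')/C(X))^{3/2}\,V(N)$. In particular, if $N$ is efficient then $X$ is optimal.
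\end{lemma}

\begin{proof}
We will arrange that $D(X)=V(N)$, and that the network of any design with $D\le V(N)$ is as good as $N$. This suffices. Indeed, multiplying the areas of $X'$ by $(D(X')/V(N))^{1/2}$ gives a design with $D=V(N)$. By the inequality of arithmetic and geometric means, the square of its volume is
\[
\frac{V(X')^2D(X')}{V(N)}\le\frac{\big(\frac23C(X')\big)^3}{V(N)}=V(N)^2\Big(\frac{C(X')}{C(X)}\Big)^3 .
\]

Suppose first that $m=|\G|$. Discard the criteria with $f(N)=\infty$. Discard also those for which $N$ carries no flow, since for them every network has $f\le0=f(N)$. Some criterion remains, by the exclusion above. List the boundary conditions of the remaining criteria, with repetitions, as $\beta_1,\dots,\beta_n$. Let the $j$th component of the flow of $X$ be the Kirchhoff flow for $\beta_j$. Take its inflows at all boundary vertices, including the pressure vertices, as the loads. They are not all zero, by (\ref{eq:parts}). Let $\Pi_f$ be the projection onto the coordinates that belong to $f$, and let $\Sm$ be the convex hull of the matrices $V(N)\Pi_f/D_{\Pi_f}(X)$. If $D(X')\le V(N)$, then $D_{\Pi_f}(X')\le D_{\Pi_f}(X)$ for each $f$. The components of the flow of $X'$ are admissible in (\ref{eq:primal}) and have the same inflows as those of $X$. Hence the network of $X'$ is as good as $N$.

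Now suppose that $m=k(k-1)/2$. Let $n$ be the rank of $L=L(N)$, so that $1\le n\le k-1$. Choose $p^1,\dots,p^n\in\R^k$ orthonormal for the form $L$. Let $Q^j$ be the Kirchhoff flow with boundary pressures $p^j$, and let $q^j=Lp^j$ be its inflows. These flows define $X$ and the loads, and
\begin{equation}\label{eq:frame}
L=\sum_jq^j(q^j)^T,\qquad\sum_e\frac{Q_eQ_e^T}{\kappa_e}=I .
\end{equation}
Take $\Sm=\{\Lambda\succeq0:\tr\Lambda=V(N)\}$. Then $\mu=n(n+1)/2-1\le m-1$ and $D(X)=V(N)$. For a flow $Q'$ with the same inflows on a network $N'$, the condition $D\le V(N)$ is the hypothesis of the implication
\begin{equation}\label{eq:dominate}
\sum_e\frac{Q'_e(Q'_e)^T}{\kappa'_e}\preceq I\quad\Longrightarrow\quad L(N')\succeq\sum_jq^j(q^j)^T .
\end{equation}
To prove (\ref{eq:dominate}), take $p\in\R^k$, extend it to the junctions of $N'$ by minimization, and put $y_j=q^j\cdot p$. By (\ref{eq:parts}) and the Cauchy--Schwarz inequality,
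\[
|y|^2=\sum_e(y\cdot Q'_e)\,\Delta_ep\le|y|\,\big(p^TL(N')p\big)^{1/2}.
\]
This gives (\ref{eq:dominate}). So $L(N')\succeq L$, and $N'$ is as good as $N$ for every criterion.
\end{proof}

Call $\Lambda\in\Sm$ a \emph{multiplier} of a design if
\begin{equation}\label{eq:mult}
A_e^3=|Q_e|_\Lambda^2\qquad\text{for every vessel }e .
\end{equation}
The multipliers form a compact convex set, and each of them has $c_e(\Lambda)=\frac32A_e$.

\begin{lemma}\label{lem:split}
Let $X$ be $b$-optimal, with $b\le\infty$. At each vertex $v$ of some set $U$, choose a set $T_v$ of vessels at $v$, and put
\[
w_v=\sum_{e\in T_v}A_et_e,\qquad Q_v=\sum_{e\in T_v}Q_e .
\]
Then there is a multiplier $\Lambda$, which may depend on these choices, such that $|w_v|^3\le|Q_v|_\Lambda^2$ for all $v\in U$.
\end{lemma}

\begin{proof}
We may drop from $U$ the vertices with $w_v=0$. Take parameters $z=(\alpha_e,s_v)$, with $\alpha_e\in\R$ and $s_v\ge0$, and a small $\epsilon>0$. Change each $A_e$ to $A_e+\epsilon\alpha_e$. For each $v\in U$, detach the vessels of $T_v$ from $v$ and attach them to a new junction, displaced from $v$ by $\epsilon s_vw_v/|w_v|$. Join $v$ to this junction by a vessel of area $|w_v|$ that carries the flow $Q_v$. The result is a design with the same number of loops. Uniformly on $\Sm$, $C_\Lambda$ changes by $\epsilon\Gamma(\Lambda,z)+O(\epsilon^2)$, where
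\[
\Gamma(\Lambda,z)=\sum_e\alpha_e\ell_e\Big(1-\frac{|Q_e|_\Lambda^2}{A_e^3}\Big)
+\sum_{v\in U}s_v\Big(|w_v|+\frac{|Q_v|^2_\Lambda}{2|w_v|^2}-\sum_{e\in T_v}c_e(\Lambda)\,t_e\cdot\frac{w_v}{|w_v|}\Big).
\]
Let $\Sm_0\subset\Sm$ be the compact convex set on which $C_\Lambda(X)=C(X)$. There is no $z$ with $\Gamma(\cdot,z)<0$ throughout $\Sm_0$. For otherwise $\Gamma(\cdot,z)$ would be uniformly negative on a neighborhood of $\Sm_0$, and $C_\Lambda(X)-C(X)$ would be uniformly negative outside it, so a small $\epsilon$ would lower the cost.

Since $\Gamma$ is affine in $\Lambda$, the coefficient vectors of the linear forms $\Gamma(\Lambda,\cdot)$, $\Lambda\in\Sm_0$, make up a compact convex set. This set meets the cone in which the coefficients of the $\alpha_e$ vanish and those of the $s_v$ are nonnegative, because a strictly separating hyperplane would give a $z$ of the kind just excluded. The corresponding $\Lambda$ is a multiplier. For it the coefficient of $s_v$ is $|Q_v|_\Lambda^2/2|w_v|^2-|w_v|/2$, and this is nonnegative.
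\end{proof}

\begin{lemma}\label{lem:local}
A $b$-optimal design has a multiplier and satisfies part (b) of Theorem \ref{thm:murray}. All its vertices have degree at most four, and its junctions have degree three or four. At most $\mu$ junctions have degree four.
\end{lemma}

\begin{proof}
Lemma \ref{lem:split} with $U=\emptyset$ gives a multiplier. If $T_v$ consists of all the vessels at a junction $v$, then $Q_v=0$, so the lemma gives the force balance $\sum_eA_et_e=0$. Thus no junction has degree one, and a junction of degree two only subdivides a straight vessel of constant radius.

Next let $T_v$ consist of two vessels with areas $A,A'$ that meet at an angle $\theta$. The lemma and the triangle inequality for $|\cdot|_\Lambda$ give $|w_v|^3\le(A^{3/2}+A'^{3/2})^2$. This is homogeneous, so we may take $AA'=1$. With $\sigma=A+A'\ge2$ it becomes
\[
2\cos\theta\le2+(\sigma^3-3\sigma+2)^{2/3}-\sigma^2 .
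\]
The right side has negative derivative, because
$\sigma^3(\sigma^3-3\sigma+2)-(\sigma^2-1)^3=(\sigma-1)^2(2\sigma+1)>0$.
Its value at $\sigma=2$ gives $\theta\ge\theta_0$. Since $\theta_0>72^\circ$, no vertex has degree five or more.

Now let $v$ be a junction of degree four, with vessels $1,2,3,4$ in cyclic order. Let $H_v^+$ be the set of multipliers that satisfy the inequality of Lemma \ref{lem:split} for $T_v=\{1,2\}$. Let $H_v^-$ be the corresponding set for $T_v=\{2,3\}$. Both are nonempty, compact and convex. We claim that they are disjoint. This step adapts the argument of \cite{cp} to vector flows.

Suppose that $\Lambda$ lies in both. For $1\le j\le4$ put
\[
y_j=\sum_{i\le j}A_it_i\in\R^2,\qquad\psi_j=\Lambda^{1/2}\sum_{i\le j}Q_i\in\R^n,
\]
so that $y_4=0$ and $\psi_4=0$. The angles between consecutive vessels lie between $\theta_0$ and $2\pi-3\theta_0<\pi$, and sum to $2\pi$. So $y_1y_2y_3y_4$ is a strictly convex quadrilateral. Its diagonals cross, so there are numbers $\gamma_1,\gamma_3>0>\gamma_2,\gamma_4$ with $\sum\gamma_j=0$ and $\sum\gamma_jy_j=0$. For the four sides, (\ref{eq:mult}) gives $|\psi_i-\psi_j|^{4/3}=|y_i-y_j|^2$. For the two diagonals we have $\gamma_i\gamma_j>0$ and, by assumption, $|\psi_i-\psi_j|^{4/3}\ge|y_i-y_j|^2$. Therefore
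\begin{equation}\label{eq:schoenberg}
\sum_{i,j}\gamma_i\gamma_j|\psi_i-\psi_j|^{4/3}\ge\sum_{i,j}\gamma_i\gamma_j|y_i-y_j|^2=-2\Big|\sum_j\gamma_jy_j\Big|^2=0 .
\end{equation}
On the other hand, by rotation and scaling, $|\psi|^{4/3}$ is a positive constant times the convergent integral $\int_{\R^n}(1-\cos\omega\cdot\psi)\,|\omega|^{-n-4/3}\,d\omega$, as in \cite{schoenberg}. So the left side of (\ref{eq:schoenberg}) is a negative constant times
\[
\int_{\R^n}\Big|\sum_j\gamma_je^{\mathrm{i}\omega\cdot\psi_j}\Big|^2|\omega|^{-n-4/3}\,d\omega .
\]
As $\psi_1$ differs from $\psi_2$ and $\psi_4$, the total coefficient of $e^{\mathrm{i}\omega\cdot\psi_1}$ is positive. So the integral is positive, which contradicts (\ref{eq:schoenberg}). The claim follows.

Hence for each junction $v$ of degree four there is an affine function $u_v$ on the affine hull of $\Sm$ that is positive on $H_v^+$ and negative on $H_v^-$. Apply Lemma \ref{lem:split} to all these junctions at once. It shows that the numbers $u_v(\Lambda)$ realize every pattern of strict signs as $\Lambda$ varies. If there were more than $\mu$ such junctions, some nontrivial combination $\sum_v\eta_vu_v$ would be constant. A pattern that agrees with the signs of the nonzero $\eta_v$ makes this constant positive, and the opposite pattern makes it negative. So there are at most $\mu$.
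\end{proof}

The last step is a special case of Lov\'asz's colorful Helly theorem; see \cite{barany}.

\begin{proof}[Proof of Theorem \ref{thm:murray}]
The design of Lemma \ref{lem:reduce} is optimal, so (b) and (c) follow from Lemma \ref{lem:local}. Let $\Lambda$ be a multiplier. The components of $\Lambda^{1/2}Q$ are linear combinations of Kirchhoff flows, hence Kirchhoff flows, and (\ref{eq:mult}) says that $r_e^3=|\Lambda^{1/2}Q_e|$. These vectors sum to zero at a junction, so the triangle inequality completes (a).
\end{proof}

\section{Proofs of Theorem \ref{thm:replace} and Corollary \ref{cor:exist}}\label{sec:replace}

We do not yet know that an optimal design exists. We will minimize with a cap $b$ on the number of loops, and then bound the number of loops independently of $b$.

\begin{lemma}\label{lem:compact}
Fix $\Sm$. Let $X_1,X_2,\dots$ be designs for which $V$, $D$ and the number of vessels are bounded, and whose loads converge. Then there are a subsequence and a design $X$ with the limiting loads (possibly all zero) such that, along the subsequence,
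\[
V(X)\le\liminf V(X_j),\qquad D(X)\le\liminf D(X_j),\qquad g(X)\le g(X_j).
\]
For fixed loads, a $b$-optimal design exists for every finite $b\ge0$.
\end{lemma}

\begin{proof}
Move each junction to the nearest point of the convex hull of the boundary vertices, keeping areas and flows. No length increases. Pass to a subsequence in which the graph is fixed and the positions converge, and contract the vessels whose lengths tend to zero. For every other vessel $A_e$ is bounded, because $V$ is. Also $|Q_e|\le\text{const}\cdot A_e$, because $D$ is bounded and $\Sm$ contains a positive definite matrix. So we may assume that $A_e$ and $Q_e$ converge. If $A_e\to0$ then $Q_e\to0$, and we delete $e$. Conservation of flow on the contracted graph passes to the limit. We have dropped only nonnegative terms from $V$ and from each $D_\Lambda$, which proves the first statement.

Designs without loops exist, for example stars. In any design, a vessel that ends at a junction of degree one carries no flow and can be removed. The two vessels at a junction of degree two carry the same flow. They can be replaced by one straight vessel whose area is the length-weighted mean of theirs. By convexity of $A^{-2}$ this increases neither $V$ nor any $D_\Lambda$. So in a minimizing sequence we may assume that all junctions have degree at least three. A network with $J$ such junctions and $E$ vessels has $3J\le2E$ and $g\ge E-J-k$, whence
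\begin{equation}\label{eq:edges}
E\le3(g+k).
\end{equation}
The first statement now applies.
\end{proof}

A \emph{slide} of a design assigns a vector $\xi_v\in\R^2$ to each vertex, with $\xi_v=0$ at the boundary vertices, so that for every vessel $e$ from $v$ to $v'$
\[
\xi_{v'}-\xi_v=\lambda_et_e\qquad\text{for some }\lambda_e\in\R .
\]
Slides form a vector space. Suppose that $\ell_e+\lambda_e\ge0$ for all $e$, and displace the vertices by $\xi$, keeping all areas and flows. The new lengths are $\ell_e+\lambda_e$, so $C_\Lambda$ changes by exactly
\[
\varphi_\xi(\Lambda)=\sum_e\lambda_e\,c_e(\Lambda).
\]
If $\varphi_\xi$ vanishes on $\Sm$, the displacement therefore takes a $b$-optimal design to a $b$-optimal design.

\begin{lemma}\label{lem:slide}
Every slide of a $b$-optimal design satisfies $\sum_eA_e\lambda_e=0$. The functions $\varphi_\xi$ on $\Sm$ span a space of dimension at most $\mu$.
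\end{lemma}

\begin{proof}
Collecting terms at each junction and using the force balance,
\[
\sum_eA_e\lambda_e=-\sum_v\xi_v\cdot\sum_{e\text{ at }v}A_et_e=0 .
\]
Fix a multiplier $\Lambda_*$. Then $\varphi_\xi(\Lambda_*)=\frac32\sum_eA_e\lambda_e=0$. The affine functions on $\Sm$ that vanish at $\Lambda_*$ form a space of dimension $\mu$.
\end{proof}

We need one more operation. To \emph{join} a design at a point is to subdivide the vessels that pass through the point and identify all the vertices located there. This changes no $C_\Lambda$ and does not decrease the number of loops. In particular it takes optimal designs to optimal designs. So no two vessels of an optimal design overlap along a segment, since joining would then create an angle of zero. Joining at finitely many points therefore makes an optimal design embedded.

\begin{proof}[Proof of Theorem \ref{thm:replace}]
Take the loads and the set $\Sm$ of Lemma \ref{lem:reduce}. For finite $b$, let $Y$ be a $b$-optimal design with as few vessels as possible. Each component of $Y$ contains a boundary vertex, since otherwise it could be deleted. Let $Y$ have $J$ junctions, of which $\nu\le\mu$ have degree four. Let the subgraph induced on the junctions have $E_0$ edges and $c$ components, so that $g_0(Y)=E_0-J+c$.

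We count slides. There are $2J$ unknowns. Each of the $3J+\nu-E_0$ vessels that meet a junction imposes one equation $t_e^\perp\cdot(\xi_{v'}-\xi_v)=0$, where $\perp$ is rotation through a right angle. Fix one of the $c$ components, multiply the equation of each vessel that meets it by $A_e$, and add. The coefficient of $\xi_v$ in the sum is $-(\sum_{e\text{ at }v}A_et_e)^\perp=0$. This gives $c$ linear relations among the equations. They are independent, because they involve disjoint sets of vessels. So the space of slides has dimension at least
\[
2J-(3J+\nu-E_0)+c=g_0(Y)-\nu .
\]
Suppose that this exceeds $\mu$. By Lemma \ref{lem:slide} there is a nonzero slide with $\varphi_\xi=0$. Its $\lambda_e$ are not all zero, since every component contains a fixed vertex. As $\sum_eA_e\lambda_e=0$, some $\lambda_e$ is negative. Scale $\xi$ so that $\min_e(\ell_e+\lambda_e)=0$. The displaced design is $b$-optimal and, after contraction, has fewer vessels than $Y$. This is a contradiction, so
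\begin{equation}\label{eq:g0}
g_0(Y)\le\mu+\nu\le2\mu .
\end{equation}
Deleting a vertex of degree at most four lowers the number of loops by at most three. Hence $g(Y)\le g_0(Y)+3k\le3k+2\mu$.

This bound does not involve $b$. So the least cost is the same for all finite $b\ge3k+2\mu$, and for such $b$ the design $Y$ is optimal.

To make $Y$ embedded, first join it at all points of coincidence other than $x_1,\dots,x_k$. The result is optimal, so its degrees are at most four. Each of these points is therefore a crossing of two vessels. It becomes a new junction of degree four, and raises $g_0$ by at most one. By Lemma \ref{lem:local} there are at most $\mu-\nu$ such points, so by (\ref{eq:g0}) we still have $g_0\le2\mu$. Now join at $x_1,\dots,x_k$, which cannot raise $g_0$. We obtain an embedded optimal design with $g_0\le2\mu$. As before it has $g\le3k+2\mu$, and by (\ref{eq:edges}) it has at most $12k+6\mu$ vessels. Its cost is at most that of the design on $N$, so Lemma \ref{lem:reduce} turns it into the required network. For the last assertion take $\G$ to be the family of all criteria.
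\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exist}]
In either problem a minimizing sequence $N_j$ has bounded volume. By Theorem \ref{thm:replace} we may assume that it has a bounded number of vessels.

The response matrices are bounded too. Let $\delta$ be the least distance between boundary vertices. The Kirchhoff flow with pressure $1$ at $x_i$ and $0$ at the other boundary vertices has dissipation $L_{ii}$. It carries a net flow $L_{ii}$ across each circle about $x_i$ of radius less than $\delta$. By subadditivity of $|Q|^{2/3}$ and H\"older's inequality,
\[
\delta L_{ii}^{2/3}\le\sum_e\ell_e|Q_e|^{2/3}\le V^{2/3}L_{ii}^{1/3},
\]
so $L_{ii}\le V^2/\delta^3$.

Pass to a subsequence in which $L(N_j)$ has constant rank and converges to some $L$. If the rank is zero, the network with no vessels is a minimizer. Otherwise equip each $N_j$ with flows as in (\ref{eq:frame}). Their loads are bounded, so we may assume that they converge. For $\Sm=\{\Lambda\succeq0:\tr\Lambda=1\}$ these designs have $D=1$. Lemma \ref{lem:compact} and (\ref{eq:dominate}) give a network $N$ with $L(N)\succeq L$ and $V(N)\le\liminf V(N_j)$. Finally
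$\Theta(L(N))\le\Theta(L)\le\liminf\Theta(L(N_j))$, so $N$ is a minimizer.
\end{proof}

\section{Proof of Theorem \ref{thm:loops}}\label{sec:loops}

The previous section produced one small optimal design. To bound all of them, we use slides that are certain to create junctions of degree four.

Let $X$ be an embedded optimal design. Call a vertex \emph{special} if it is a boundary vertex or a junction of degree four. Let $\Omega$ be a bounded face whose closure contains no special vertex. At a junction of degree three, the force balance and the angle bound make all three angles less than $\pi$. A shortest path within $\Omega$ can bend only at a corner of angle greater than $\pi$, so $\Omega$ is a convex polygon. It has at least four sides, because $3\theta_0>\pi$. We call the third vessel at each corner a \emph{spoke}, and we call the subgraph formed by the sides and spokes the \emph{crown} of $\Omega$.

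By convexity the far end of a spoke is not a corner of $\Omega$. Two spokes cannot have the same far end. For a spoke makes an angle of at least $\theta_0$ with every chord of $\Omega$ from its corner, so the two spokes and the chord between their corners would form a triangle with all angles at least $\theta_0$. Thus the crown is a cycle with one pendant edge at each vertex.

\begin{lemma}\label{lem:face}
There is a slide that moves only the corners of $\Omega$, lengthens every spoke, and shortens some side. If a nonempty connected set of vessels of the crown is contracted, and its vertices are all junctions of degree three, then the resulting junction has degree at least four.
\end{lemma}

\begin{proof}
Number the sides counterclockwise, with areas $A_j$, directions $t_j$ and inward normals $t_j^\perp$. At the corner between sides $j-1$ and $j$ define $\xi$ by
\[
\xi\cdot t_{j-1}^\perp=1/A_{j-1},\qquad\xi\cdot t_j^\perp=1/A_j .
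\]
The two ends of each side have the same normal displacement, so the sides stay parallel to themselves. Also $\xi$ is orthogonal to $(A_jt_j-A_{j-1}t_{j-1})^\perp$, so by the force balance it is parallel to the spoke. Hence $\xi$ is a slide. It points into $\Omega$, so the spokes lengthen. By Lemma \ref{lem:slide} some side shortens.

A connected set of $i\ge1$ vessels of the crown either is a tree with $i+1$ vertices, or contains the cycle and has $i\ge4$ vertices. After contraction the degree is $3(i+1)-2i=i+3$ in the first case, and $3i-2i=i$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loops}]
By Lemma \ref{lem:reduce}, an efficient network carries an optimal design with $\mu\le m-1$. Joining does not decrease the number of loops, so we may assume that this design is embedded. Let it have $g$ bounded faces and $\nu$ junctions of degree four.

Call a bounded face \emph{plain} if neither its closure nor its crown contains a special vertex. A special vertex lies in the closure of at most four faces, and is the far end of a spoke for at most four more. So at least $g-8(k+\nu)$ faces are plain.

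At least one sixteenth of the plain faces can be chosen so that their crowns have no vertex in common. To see this we use twice the theorem that planar graphs are four-colorable \cite{rsst}. First choose at least a quarter of the plain faces so that no two share a side. Their corners have degree three, so their boundaries are disjoint. Keep only the crowns of these faces, and contract the boundary of each face to a node. Every other vertex now has degree at most three and is adjacent only to nodes. Replace each such vertex by edges joining its neighbors in pairs. The graph remains planar, and two nodes are adjacent whenever their crowns meet. A second coloring gives the claim.

Let $\Omega_1,\dots,\Omega_F$ be the chosen faces, so that $16F\ge g-8(k+\nu)$. Let $\xi^1,\dots,\xi^F$ be their slides from Lemma \ref{lem:face}. Each changes lengths only in its own crown. Let $I_j$ be the set of $\tau$ for which $\tau\xi^j$ leaves all lengths nonnegative. It is a compact interval with $0$ in its interior, and at each endpoint some vessel of the crown has length zero. Consider the nonempty compact polytope
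\[
\Big\{\tau\in I_1\times\dots\times I_F\;:\;\sum_j\tau_j\varphi_{\xi^j}=0\Big\},
\]
and let $\tau$ be one of its vertices. The functions $\varphi_{\xi^j}$ for which $\tau_j$ is interior to $I_j$ are linearly independent, since a dependence would give a segment through $\tau$ within the polytope. By Lemma \ref{lem:slide} there are at most $\mu$ of them.

Displace the design by $\sum_j\tau_j\xi^j$. The result is optimal. In at least $F-\mu$ of the crowns some vessel is contracted, and by Lemma \ref{lem:face} each of these crowns yields a junction of degree at least four. These junctions are distinct from one another and from the $\nu$ original ones. Lemma \ref{lem:local} applies whether or not the new design is embedded, and gives $\nu+F-\mu\le\mu$. Hence
\[
g\le8(k+\nu)+16(2\mu-\nu)\le8k+32(m-1).
\]
Since $m\le k(k-1)/2$, this is less than $16k^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:single}}\label{sec:single}

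\begin{proof}
Here $m=1$, so $N$ carries an optimal design with $\mu=0$. By Lemma \ref{lem:local} all its junctions have degree three, and by Lemma \ref{lem:slide} every slide has $\varphi_\xi=0$.

Suppose that the closure of some bounded face contains no boundary vertex. Apply positive multiples of the slide of Lemma \ref{lem:face} until a side first has length zero. The spokes only lengthen, so only sides are contracted. We obtain an optimal design with a junction of degree at least four, which is impossible.

So the closure of every bounded face contains a boundary vertex. Each loop encloses a bounded face, and hence passes through or encloses a boundary vertex. Each boundary vertex lies in the closure of at most four faces, so $g(N)\le4k$.

Finally, Theorem \ref{thm:replace} gives an embedded network $N'$, as good as $N$, with $V(N')\le V(N)$, $g_0(N')=0$ and $g(N')\le3k$. Since $N$ is efficient, $V(N')=V(N)$ and $N'$ is efficient too.
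\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{sec:lower}

\begin{proof}
Choose $R>2$ with $6h/\log(R/2)<0.01$. Place $h$ regular hexagons of unit side with centers more than $2R$ apart. For each of the $6h$ sides, take the boundary condition that sends a unit flow from one end of the side to the other, with zero inflow elsewhere. Let $f$ be the sum of their dissipations.

A minimizer of $f$ under $V\le K$ is efficient. By the first construction in Lemma \ref{lem:reduce} it carries an optimal design, where $\Sm$ consists of one multiple of the identity. For given positions and flows, the infimum of (\ref{eq:cost}) over the areas is a fixed multiple of the quantity $W$ in (\ref{eq:W}). So the design minimizes $W$. Comparison with the hexagons themselves gives $W\le6h$.

Fix one hexagon. Let $\sigma(\rho)$ be the sum of $|Q_e|^{2/3}$ over the crossings of vessels with the circle of radius $\rho$ about its center. Then $\int_2^R\sigma\,d\rho\le6h$. So there is a $\rho\in(2,R)$ with $\rho\,\sigma(\rho)<0.01$ for which the circle avoids the vertices and is transverse to the vessels. The sum of $|Q_e|$ over its crossings is at most $\sigma(\rho)^{3/2}<0.001$.

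Suppose that the part of the network inside this circle is a forest. The loads at any nonempty proper subset of the six vertices have a sum of norm at least $\sqrt2$. By conservation of flow the six vertices lie in one tree, and every vessel of the smallest subtree containing them has $|Q_e|\ge\sqrt2-0.001>1.41$. That subtree has length at least $5$ \cite{dhw}. So the inside of the circle contributes more than $5\cdot1.41^{2/3}>6.2$ to $W$.

Replace this part by the hexagon, each side carrying its own unit flow, together with a segment from the center to each crossing, carrying the flow at that crossing. The latter flows sum to zero, so we obtain a design. Its contribution to $W$ inside the circle is $6+\rho\,\sigma(\rho)<6.01$, a contradiction. Thus each of $h$ disjoint disks contains a loop.
\end{proof}

\section{Discussion}\label{sec:discussion}

For one boundary condition, optimal networks are small because they are trees. We have shown that in the plane they remain small when they are not trees. Their size is controlled by the number of boundary vertices alone, however many boundary conditions must be served and however these are weighed against each other. For each $k$, the search for an optimal network can be confined to finitely many graphs, the same for every monotone target.

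The results also give tests that need no knowledge of the target function. Within this model, a junction at which the cube of one radius exceeds the sum of the other cubes rules out every monotone target. A loop with no source or sink on it or inside it rules out mean dissipation, whatever the statistics of the fluctuations. This is consistent with the nested loops computed in \cite{corson,ksm}, where sinks are spread over the whole lattice. It shows that, when junctions are free to move, the hierarchy produced by fluctuations cannot continue below the spacing of the sinks.

Three questions remain open. First, we do not know whether the dependence on $m$ is necessary. For general monotone targets our upper bound is quadratic in $k$, while Proposition \ref{prop:lower} is only linear. Second, the proofs of parts (a) and (b) of Theorem \ref{thm:murray} work in any dimension, but the bounds on loops use the plane. In space a slide must satisfy two equations for each vessel, and the count in Section \ref{sec:replace} gives nothing. Third, some targets of biological interest lie outside our class. Uniformity of flow, considered in \cite{cr}, is not monotone, and robustness to damage \cite{ksm} is not a function of the response matrix. Our theorems say nothing about them.

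\appendix
\section{The two formulas for the complementary dissipation}

Let $Q$ be admissible in (\ref{eq:primal}), and let $p$ assign pressures to all vertices, with $p_i=\bar p_i$ on $\Pn$. By (\ref{eq:parts}),
\[
0\le\sum_e\frac{(Q_e-\kappa_e\Delta_ep)^2}{\kappa_e}
=\Big[\sum_e\frac{Q_e^2}{\kappa_e}-2\sum_{i\in\Pn}\bar p_i\,q_i(Q)\Big]
-\Big[2\sum_{i\in\F}\bar q_i\,p_i-\sum_e\kappa_e(\Delta_ep)^2\Big].
\]
Suppose that the prescribed inflows sum to zero on every component that has no pressure vertex. The second bracket is then a concave quadratic function of the free pressures, and it is constant in each direction in which its quadratic part vanishes. So it attains its maximum. The equations for a maximum say that $\kappa_e\Delta_ep$ is an admissible flow, and for this flow the two brackets agree. It is therefore the unique minimizer in (\ref{eq:primal}). Maximizing first over the junction pressures gives (\ref{eq:dual}).

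If instead some component has no pressure vertex and a nonzero total inflow, then no flow is admissible. Adding a constant to the pressures on that component makes the second bracket arbitrarily large, so both formulas give $+\infty$.

\begin{thebibliography}{99}

\bibitem{ask} A. Alonso, L. E. J. Skjegstad and J. B. Kirkegaard, \emph{Adaptive node positioning in biological transport networks}, arXiv:2411.00692.

\bibitem{barany} I. B\'ar\'any, \emph{A generalization of Carath\'eodory's theorem}, Discrete Math., 40 (1982), pp.~141--152.

\bibitem{cr} S.-S. Chang and M. Roper, \emph{Minimal transport networks with general boundary conditions}, arXiv:1709.00694.

\bibitem{cp} D. Cherkashin and F. Petrov, \emph{Branching points in the planar Gilbert--Steiner problem have degree 3}, arXiv:2309.04202.

\bibitem{corson} F. Corson, \emph{Fluctuations and redundancy in optimal transport networks}, Phys. Rev. Lett., 104 (2010), 048703.

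\bibitem{dhw} D.-Z. Du, F. K. Hwang and J. F. Weng, \emph{Steiner minimal trees for regular polygons}, Discrete Comput. Geom., 2 (1987), pp.~65--84.

\bibitem{durand06} M. Durand, \emph{Architecture of optimal transport networks}, Phys. Rev. E, 73 (2006), 016116.

\bibitem{durand07} M. Durand, \emph{Structure of optimal transport networks subject to a global constraint}, Phys. Rev. Lett., 98 (2007), 088701.

\bibitem{gilbert} E. N. Gilbert, \emph{Minimum cost communication networks}, Bell System Tech. J., 46 (1967), pp.~2209--2227.

\bibitem{krw} F. Kaiser, H. Ronellenfitsch and D. Witthaut, \emph{Discontinuous transition to loop formation in optimal supply networks}, Nat. Commun., 11 (2020), 5796.

\bibitem{ksm} E. Katifori, G. J. Sz\"oll\H{o}si and M. O. Magnasco, \emph{Damage and fluctuations induce loops in optimal transport networks}, Phys. Rev. Lett., 104 (2010), 048704.

\bibitem{lp} E. L. Luebke and J. S. Provan, \emph{On the structure and complexity of the 2-connected Steiner network problem in the plane}, Oper. Res. Lett., 26 (2000), pp.~111--116.

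\bibitem{mmst} A. Marchese, A. Massaccesi, S. Stuvard and R. Tione, \emph{A multi-material transport problem with arbitrary marginals}, arXiv:1807.10969.

\bibitem{murray} C. D. Murray, \emph{The physiological principle of minimum work. I. The vascular system and the cost of blood volume}, Proc. Natl. Acad. Sci. USA, 12 (1926), pp.~207--214.

\bibitem{rsst} N. Robertson, D. Sanders, P. Seymour and R. Thomas, \emph{The four-colour theorem}, J. Combin. Theory Ser. B, 70 (1997), pp.~2--44.

\bibitem{schoenberg} I. J. Schoenberg, \emph{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc., 44 (1938), pp.~522--536.

\end{thebibliography}

\end{document}
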